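\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\hs}[1]{\left\lVert#1\right\rVert_{\rm HS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}

\title{The price of the maximum norm in the convergence test\\ for an iterative process without inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kantorovich-type convergence test for the inverse-free process of Ulm and Kogan can succeed in the Euclidean norm and fail in the maximum norm. We ask whether a linear change of unknowns and equations can always repair this. For $n$ real equations, with exact operator norms, one reflection limits the loss to a factor $\sqrt n$. For some polynomial systems of degree four no linear change does better, up to an absolute constant. For the $\ell_p$ norm the sharp order is $n^{|1/2-1/p|}$. The proof rests on the existence, for large $n$, of three Euclidean contractions which in every real basis have more than $n^2/4$ entries of modulus above $c/\sqrt n$. We also prove weaker lower bounds for cubic and quadratic systems.
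\end{abstract}

\section{Introduction}

An iterative method produces an approximate solution of a nonlinear system, and a semilocal convergence theorem certifies that a true solution lies nearby. The iterates do not depend on a norm, but the certificate does. The maximum norm is a convenient choice, since its balls are boxes and its operator norms are easy to estimate.

Kogan, Sapir, Sapir, Sapir and Sapir \cite{KS} proved such a theorem for a process of order $2$ that inverts the derivative only once. They specialized it to the maximum norm and to the Euclidean norm. In their numerical example the first test fails and the second succeeds. That failure disappears when the two equations are replaced by suitable linear combinations (Section~\ref{num}). This suggests a question:

\begin{quote}
\emph{If a system passes the Euclidean test, does it pass the maximum-norm test in well-chosen coordinates, at least up to a constant factor?}
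\end{quote}

We show that the answer is negative. For real systems of $n$ equations, the worst loss in the best linear coordinates has exact order $\sqrt n$. It occurs already in degree four, which is the degree of the example in \cite{KS}. The authors of \cite{KS} also recommend making a few steps before applying the test. For systems whose Euclidean test quantity is at most $1/4$, we show that the worst-case number of steps needed is $\log_2\log n+O(1)$.

\subsection{General Setup}\label{setup}

Let $P$ be a twice continuously differentiable map from an open subset of $\R^n$ to $\R^n$. The process for solving $P(x)=0$ is
\begin{equation}\label{process}
x_{k+1}=x_k-U_kP(x_k),\qquad U_{k+1}=[2I-U_kP'(x_{k+1})]U_k,\qquad U_0=P'(x_0)^{-1}.
\end{equation}
Let $a=0.4779\ldots$ be the real root of $a^3+2a^2+3a-2=0$, and put
\[
r=\frac{2-a-a^2}{2(1-a-a^2)}=2.203\ldots
\]
Given a norm and a point $x$ at which $P'(x)$ is invertible, define
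\begin{equation}\label{hdef}
d=-P'(x)^{-1}P(x),\qquad
h(x,\norm{\cdot})=\norm{d}\sup_{\norm{y-x}\le r\norm d}\norm{P'(x)^{-1}P''(y)}.
\end{equation}
Linear and bilinear maps carry their exact induced norms, and $h=\infty$ if the ball leaves the domain of $P$. By Theorem A below, applied to $U_0P$, the process converges to a solution when $h(x_0,\norm\cdot)\le a$.

We write $|\cdot|_p$ for the $\ell_p$ norm, $1\le p\le\infty$, and $|\cdot|=|\cdot|_2$. Put
\[
\theta=\left|\frac12-\frac1p\right|,\qquad h_E(x)=h(x,|\cdot|),\qquad
H_p(x)=\inf_{S\in GL_n(\R)}h(x,|S\,\cdot|_p).
\]

The quantity $H_p$ accounts for all linear changes of unknowns and equations. Indeed, replacing $P$ by $RP(S^{-1}\cdot)$, with $R,S$ invertible, replaces $x_k$ by $Sx_k$ and $U_k$ by $SU_kR^{-1}$. If the new system satisfies conditions $1^\circ$ and $2^\circ$ of Theorem A in the $\ell_p$ norm, then $B^2\eta K\ge h(x_0,|S\cdot|_p)$. Equality is obtained with $R=SU_0$ and the best constants.

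Thus $H_p(x_0)>a$ means that the $\ell_p$ test fails in all linear coordinates. It then also fails when the norms are replaced by upper estimates in terms of entries, as in \cite[Theorem 2]{KS}. Whenever we say that a test succeeds, we mean the test with exact norms.

All scalars are real. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\subsection{Structure of the Paper}

Section~\ref{prev} reviews earlier work and states the results that we use. Section~\ref{main} contains a theorem on simultaneous similarity of matrices, the idea of its proof, and three theorems on nonlinear systems. Section~\ref{num} gives two examples, and Section~\ref{summary} is a summary. Complete proofs are in the appendix.

\section{Previous Results}\label{prev}

\subsection{The Process and its Convergence Test}

Process \eqref{process} goes back to Ulm \cite{Ulm}; see also Hald \cite{Hald}. It was also proposed by Kogan in 1974 (see \cite{KS}). Measuring $P'(x)^{-1}P$ instead of $P$, as in \eqref{hdef}, is the affine invariant viewpoint of Deuflhard and Heindl \cite{DH}.

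\begin{theoremA}[{\cite[Theorem 1]{KS}}]
Suppose that, in some norm,
\begin{itemize}
\item[$1^\circ$] $\norm{U_0}\le B$ and $\norm{P(x_0)}\le\eta$;
\item[$2^\circ$] $\norm{P''}\le K$ on the ball $G=\{x:\norm{x-x_0}\le rB\eta\}$;
\item[$3^\circ$] $h=B^2\eta K\le a$.
\end{itemize}
Then \eqref{process} converges to a solution $x^*\in G$. With $N_1=(h^2+2h+3)/2$ and $\kappa=(1+h)/N_1$,
\[
\norm{x_k-x^*}\le\frac{h(1+h)}2\,\frac{\kappa^{k-1}}{1-\kappa}\,(N_1h)^{2^k-2}B\eta\qquad(k\ge1).
\]
\end{theoremA}

\subsection{Choosing a Basis for Several Matrices}

For real $n\times n$ matrices, put
\[
\Lambda_p(Z_1,\dots,Z_m)=\inf_{S\in GL_n(\R)}\ \max_j\,|SZ_jS^{-1}|_p .
\]
By Rota and Strang \cite{RS}, the infimum of $\max_j\norm{Z_j}$ over all induced norms is the joint spectral radius $\rho$. For one matrix, the real Jordan form gives $\Lambda_p\le\sqrt2\,\rho$ for every $p$. For $m$ matrices, Blondel and Nesterov \cite{BN} proved
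\begin{equation}\label{BN}
\Lambda_2\le\sqrt m\,\rho .
\end{equation}
So, for a fixed number of matrices, the loss of the Euclidean norm is independent of the dimension.

Epperlein and Wirth \cite{EW} use Auerbach bases to bound the individual entries, after a similarity, in terms of $\rho$. For row sums this leaves a factor $n$. Ahmadi and Jungers \cite{AJ} show that certifying stability may require polytopes with arbitrarily many facets, even in a fixed dimension. We know of no earlier lower bound for $\Lambda_\infty/\rho$ that grows with $n$ while $m$ stays fixed.

\subsection{Counting Arguments}

The idea of finding matrices that are complicated in every \emph{orthonormal} basis by a volume argument is due to von Neumann \cite{vN}; see also Herrero and Szarek \cite{HS}. It uses the compactness of the group of basis changes, which is not available for $GL_n(\R)$. We supplement it by counting sign patterns of polynomials, in the tradition of Warren \cite{Wa}. For related covering estimates, see Yomdin and Comte \cite{YC}. We need the following case of a theorem of Basu, Pollack and Roy.

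\begin{theoremB}[\cite{BPR}]
Let a real algebraic set of dimension $D$ in $\R^\nu$ be defined by polynomials of degree at most $g$. On this set, $s$ polynomials of degree at most $g$ realize at most
\[
g(2g-1)^{\nu-1}\sum_{i=0}^{D}\binom si4^i
\]
sign patterns in $\{-,0,+\}^s$.
\end{theoremB}

We also use a standard estimate \cite[Section II]{DS}: an $n\times n$ matrix $\Gamma$ with independent standard Gaussian entries satisfies
\begin{equation}\label{gauss}
\Pr\left(|\Gamma|>3\sqrt n\right)\le e^{-n/2}.
\end{equation}

\section{Main Results}\label{main}

\subsection{Matrices in an Arbitrary Basis}

\subsubsection{Lower Bounds for Two and Three Matrices}

\begin{theorem}\label{matrices}
There are absolute constants $c_0,C>0$ such that, for all sufficiently large $n$, the following hold.
\begin{itemize}
\item[$1^\circ$] There are real $n\times n$ matrices $Z_1,Z_2,Z_3$ with $|Z_j|\le1$ and the following property. For every $S\in GL_n(\R)$, the three matrices $SZ_jS^{-1}$ together have more than $n^2/4$ entries of modulus greater than $c_0/\sqrt n$. Consequently,
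\[
\Lambda_p(Z_1,Z_2,Z_3)\ge\frac{c_0}{12}\,n^\theta\qquad(1\le p\le\infty).
\]
Both conclusions also hold for every real triple $(Z_j')$ with $|Z_j'-Z_j|\le c_0$.
\item[$2^\circ$] There are real $n\times n$ matrices $Z_1,Z_2$ with $|Z_j|\le1$ and
\[
\Lambda_p(Z_1,Z_2)\ge n^\theta e^{-C\sqrt{\log n}}\qquad(1\le p\le\infty).
\]
\end{itemize}
\end{theorem}

Every matrix satisfies $|Z|_p\le n^\theta|Z|$, so the exponent is optimal in both parts. Combining this inequality with \eqref{BN} and part $1^\circ$ gives:

\begin{corollary}
For $m\ge3$ and large $n$, the supremum of $\Lambda_p/\rho$ over $m$-tuples of real $n\times n$ matrices with $\rho>0$ lies between $cn^\theta$ and $\sqrt m\,n^\theta$.
\end{corollary}

\subsubsection{Sketch of the Proof}

We choose the $Z_j$ at random. Suppose that each $SZ_jS^{-1}$ is a sparse matrix plus a small error. When we return to the original basis, the error may be amplified without bound.

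However, in the singular bases of $S$, conjugation multiplies the entries by ratios of singular values, and at least half of these ratios are at most $1$. So three matrices have about $3n^2/2$ entries on which the error stays small. The matrix $S$ has only $n^2$ parameters, and the sparse parts have at most $n^2/4$. Theorem B turns this surplus into a probability bound without requiring the parameters to be bounded.

For two matrices this count gives no surplus. We obtain one by showing that many singular values of $S$ must be close to each other.

\subsection{Nonlinear Systems of Equations}

The upper bound needs only a reflection.

\begin{theorem}\label{upper}
For every $P$ and $x$ as in Subsection~\ref{setup}, and every $1\le p\le\infty$,
\[
H_p(x)\le h(x,|S\,\cdot|_p)\le n^\theta h_E(x).
\]
Here $S$ is any orthogonal matrix that maps $d$ to a multiple of $(1,\dots,1)$ if $p\ge2$, and to a multiple of $(1,0,\dots,0)$ if $p<2$.
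\end{theorem}

In the worst case, no other linear change improves on this by more than a constant factor.

\begin{theorem}\label{lower}
For all sufficiently large $n$, there are three polynomial maps $P:\R^n\to\R^n$, each with $P'(0)=I$ and $h_E(0)\le1/4$, which satisfy respectively, for all $1\le p\le\infty$:
\begin{itemize}
\item[$1^\circ$] $\deg P\le4$ and $H_p(0)\ge c\,n^\theta$;
\item[$2^\circ$] $\deg P\le3$ and $H_p(0)\ge n^\theta e^{-C\sqrt{\log n}}$;
\item[$3^\circ$] $\deg P\le2$ and $H_p(0)\ge n^{\theta/2}e^{-C\sqrt{\log n}}$.
\end{itemize}
\end{theorem}

The lower bounds use $P''$ only at the points $0$ and $\pm d$. They therefore apply to the Newton--Kantorovich test as well, since its ball has radius at least $\norm d$.

The last theorem determines how long the process must run before the $\ell_p$ test can succeed.

\begin{theorem}\label{delay}
Let $x_k$ be the iterates \eqref{process}, and let $1\le p\le\infty$.
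\begin{itemize}
\item[$1^\circ$] If $h_E(x_0)\le1/4$, then $H_p(x_k)<a$ whenever $2^k\ge\theta\log_2n+8$.
\item[$2^\circ$] The system in Theorem~\ref{lower}, $1^\circ$, can be chosen so that, starting from $x_0=0$, we have $H_p(x_k)\ge1$ whenever $2^k\le c\,\theta\log n$.
\end{itemize}
\end{theorem}

\section{Numerical Results}\label{num}

\textbf{Example 1.} The system considered in \cite{KS} is
\[
f_1=2\xi_1^3-\xi_2^2-1=0,\qquad f_2=\xi_1\xi_2^3-\xi_2-4=0,\qquad x_0=(1.2,\,1.7).
\]
Here
\[
U_0=\frac1{97.95476}\begin{pmatrix}9.404&3.4\\-4.913&8.64\end{pmatrix},\qquad
d\approx(0.03488,\,-0.03902).
\]
The square with centre $x_0$ and radius $r|d|_\infty<0.087$ lies in $[0,1.3]\times[0,1.8]$. On this rectangle, the sums of the moduli of the Hessian entries of $f_1$ and $f_2$ are at most $17.6$ and $33.48$. Hence $|U_0P''|_\infty\le\max\{2.86,\,3.84\}$ there, and
\[
h(x_0,|\cdot|_\infty)\le0.0391\cdot3.84<0.151<a.
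\]
So the maximum-norm test succeeds for the equivalent system $U_0P=0$.

\medskip\noindent\textbf{Example 2.} Let $P(x)=x-(1+|x|^2/8)\,e_1$ on $\R^n$, and $x_0=0$. Then $d=e_1$ and $P''(v,w)=-\frac14\langle v,w\rangle e_1$. The exact values of the test quantity are:
\begin{center}
\begin{tabular}{|l|c|}
\hline
Norm & $h$\\ \hline
Euclidean & $1/4$\\
Maximum, original coordinates & $n/4$\\
Maximum, after the reflection of Theorem~\ref{upper} & $1/4$\\ \hline
\end{tabular}
\end{center}

In both examples the failure can be repaired. For the systems of Theorem~\ref{lower}, with $n$ large, it cannot.

\section{Summary}\label{summary}

\begin{enumerate}
\item In the best real linear coordinates, the worst-case loss of the $\ell_p$ test against the Euclidean test has exact order $n^{|1/2-1/p|}$. This holds for twice continuously differentiable systems, and for polynomial systems of degree at most four.
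\item When $h_E(x_0)\le1/4$, the maximum-norm test in the best coordinates succeeds after $\log_2\log n+O(1)$ steps, and this is sharp in the worst case. The delay is small in practice: by Theorem~\ref{delay}, four steps suffice for $n\le2^{16}$ and five for $n\le2^{48}$.
\item For two matrices and for cubic systems, we have determined the exponent but not the exact order. For quadratic systems, we have shown only that the exponent lies between $\theta/2$ and $\theta$. The matrices are obtained by a random choice, and the constants are not optimized.
\end{enumerate}

\section{Appendix}

\subsection{A Probability Estimate}

We write $\hs\cdot$ for the Hilbert--Schmidt norm. For $\Omega\subset\{1,\dots,n\}^2$, let $\Pi_\Omega$ be the restriction of a matrix to the positions in $\Omega$.

Let $m\in\{2,3\}$ and $0<\delta<1$, and let $\ell$ be an integer with $0\le\ell\le n^2$. Call a tuple $(\Gamma_1,\dots,\Gamma_m)$ \emph{$(\Omega,\ell,\delta)$-exceptional} if $|\Gamma_j|\le3\sqrt n$ for all $j$ and
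\begin{equation}\label{exc}
\sum_{j=1}^m\hs{\Pi_\Omega\left(W^T\Gamma_jW-\Sigma^{-1}V^TY_jV\Sigma\right)}^2\le\delta^2n^2
\end{equation}
for some orthogonal $V,W$, some positive diagonal $\Sigma$, and some matrices $Y_j$ with at most $\ell$ nonzero entries in total.

\begin{lemma}\label{prob}
Let the $\Gamma_j$ have independent standard Gaussian entries. There is an absolute constant $C_0\ge1$ such that the tuple is $(\Omega,\ell,\delta)$-exceptional with probability at most
\[
C_0^{n^2}\delta^{\,m|\Omega|-n^2-\ell}.
\]
If $\ell=0$, the probability is at most $C_0^{n^2}\delta^{\,m|\Omega|-n^2/2}$.
\end{lemma}

\begin{proof}
Put $N=m|\Omega|$. Both bounds are trivial if $N<n^2/2$, so assume $n^2/2\le N\le3n^2$. A Euclidean ball of radius $bn$ in $\R^N$ then has volume at most
\begin{equation}\label{vol}
(2\pi e/N)^{N/2}(bn)^N\le(6b)^N.
\end{equation}

\emph{Step 1: covering the sparse parts.} Let $\mathcal Y\subset\R^N$ be the set of all vectors
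\[
y=\left(\Pi_\Omega(\Sigma^{-1}V^TY_jV\Sigma)\right)_{j\le m}
\]
of Euclidean length at most $7n$, with $\Sigma,V,Y_j$ as above. An exceptional tuple has $\hs{\Gamma_j}\le3n$, so the vector $y$ occurring in \eqref{exc} belongs to $\mathcal Y$.

Partition $\R^N$ into half-open unit cubes. Those that meet $\mathcal Y$ lie in the ball of radius $9n$, so by \eqref{vol} there are at most $54^N$ of them. Fix one such cube, with lowest corner $z$. Also fix a set of $\ell$ positions containing the nonzero entries of the $Y_j$; there are at most $2^{3n^2}$ choices.

Take as variables the entries of $V$, the diagonal entries $\sigma_i$ of $\Sigma$ and $\sigma_i'$ of $\Sigma^{-1}$, and the $\ell$ chosen entries. There are $\nu=n^2+2n+\ell\le4n^2$ variables. They lie on the algebraic set given by $V^TV=I$ and $\sigma_i\sigma_i'=1$, which has dimension
\[
D=\tfrac12n(n-1)+n+\ell\le2n^2.
\]
Each coordinate of $y$ is a polynomial of degree at most $5$ in these variables.

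Let $t=\lceil1/\delta\rceil\le2/\delta$, and divide the unit cube into half-open cubes of side $1/t$. The small cube containing $y$ is determined by the signs of the $s=N(t+1)$ polynomials
\[
y_i-z_i-u/t\qquad(1\le i\le N,\quad u=0,1,\dots,t).
\]
We have
\[
\sum_{i\le D}\binom si\le t^D(1+1/t)^s\le t^De^{2N}.
\]
By Theorem B, at most $5\cdot9^{4n^2}(4t)^De^{2N}$ small cubes occur. Each lies within distance $\sqrt N/(2t)\le\delta n$ of its centre. Summing over the fixed choices, we obtain a set $\mathcal C$ of at most $C^{n^2}\delta^{-D}$ points such that every $y\in\mathcal Y$ is within $\delta n$ of $\mathcal C$. If $\ell=0$, we take $\mathcal C=\{0\}$ instead.

\emph{Step 2: covering the orthogonal group.} Every rotation is $e^X$ with $X$ skew-symmetric and $|X|\le\pi$, and $|e^X-e^{X'}|\le|X-X'|$ for skew-symmetric matrices. The usual volume bound for nets in a normed space therefore gives a $\delta$-net $\mathcal W$ of $O(n)$, in the operator norm, with at most $2(8/\delta)^{n(n-1)/2}$ elements. If $|W-W'|\le\delta$ and $\hs{\Gamma_j}\le3n$, then
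\[
\hs{W^T\Gamma_jW-W'^T\Gamma_jW'}\le6\delta n.
\]

\emph{Step 3: the union bound.} For an exceptional tuple, there is thus $W'\in\mathcal W$ such that the vector $(\Pi_\Omega(W'^T\Gamma_jW'))_{j\le m}$ is within $(2+6\sqrt3)\delta n\le13\delta n$ of a point of $\mathcal C$. For fixed $W'$, this vector is standard Gaussian in $\R^N$, so its density is at most $1$. By \eqref{vol}, the probability in question is at most
\[
|\mathcal W|\,|\mathcal C|\,(78\delta)^N.
\]
Since $D+n(n-1)/2=n^2+\ell$, the first bound follows. The second follows from $|\mathcal C|=1$.
\end{proof}

\subsection{Proof of Theorem \ref{matrices}}

We begin with two observations. First, suppose that a matrix $A$ has more than $\gamma n^2$ entries of modulus greater than $b/\sqrt n$, where $0<\gamma\le1$. Then some column and some row each contain more than $\gamma n$ such entries. The norm $|A|_p$ is at least the $\ell_p$ norm of any column and the dual norm of any row. Hence
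\begin{equation}\label{count}
|A|_p\ge\gamma b\max\{n^{1/p-1/2},\,n^{1/2-1/p}\}=\gamma b\,n^\theta.
\end{equation}

Second, let $S=V\Sigma W^T$ be a singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_n>0$. If $A=SZS^{-1}$, then
\begin{equation}\label{svd}
W^TZW=\Sigma^{-1}V^TAV\Sigma.
\end{equation}
The map $X\mapsto\Sigma^{-1}X\Sigma$ multiplies the entry $(i,i')$ by $\sigma_{i'}/\sigma_i$. So, for every matrix $E$,
\begin{equation}\label{half}
\hs{\Pi_\Omega(\Sigma^{-1}V^TEV\Sigma)}\le b\hs E
\quad\text{if }\sigma_{i'}/\sigma_i\le b\text{ for all }(i,i')\in\Omega .
\end{equation}

\medskip\noindent\emph{Part $1^\circ$.} Take
\[
m=3,\qquad\Omega=\{(i,i'):i\le i'\},\qquad\ell=\lfloor n^2/4\rfloor,\qquad\delta=(2C_0)^{-4}.
\]
Then $3|\Omega|-n^2-\ell\ge n^2/4$, so the probability in Lemma~\ref{prob} is at most $2^{-n^2}$. By \eqref{gauss}, for large $n$ there is a triple with $|\Gamma_j|\le3\sqrt n$ that is not exceptional. Put $Z_j=\Gamma_j/(3\sqrt n)$ and $c_0=\delta/11$.

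Let $|Z_j'-Z_j|\le c_0$. Suppose that at most $n^2/4$ entries of the matrices $SZ_j'S^{-1}$ exceed $c_0/\sqrt n$ in modulus. Write $SZ_j'S^{-1}=Y_j+E_j$, where $Y_j$ consists of these entries. Then $\hs{E_j}\le c_0\sqrt n$, and also $\hs{Z_j-Z_j'}\le c_0\sqrt n$. By \eqref{svd}, and \eqref{half} with $b=1$,
\[
\hs{\Pi_\Omega(W^TZ_jW-\Sigma^{-1}V^TY_jV\Sigma)}\le2c_0\sqrt n .
\]
Multiply by $3\sqrt n$, square, and sum over $j$. The result is at most $108c_0^2n^2\le\delta^2n^2$. So the triple $(\Gamma_j)$ is exceptional, a contradiction.

Thus more than $n^2/4$ entries exceed $c_0/\sqrt n$. The bound for $\Lambda_p$ follows from \eqref{count} with $\gamma=1/12$.

\medskip\noindent\emph{Part $2^\circ$.} Take $m=2$ and
\[
\omega=\sqrt{30\log(4C_0)\log n},\qquad\delta=e^{-\omega},\qquad
\beta=\frac{\omega}{30\log n},\qquad\ell=\lfloor\beta n^2\rfloor .
\]
Then $\delta^\beta=1/(4C_0)$, and $\beta\le1$ for large $n$. There is a pair with $|\Gamma_j|\le3\sqrt n$ which is
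\begin{itemize}
\item[(i)] not $(\Omega,0,\delta)$-exceptional for any $\Omega$ with $|\Omega|\ge n^2/3$;
\item[(ii)] not $(\Omega,\ell,\delta)$-exceptional for any $\Omega$ with $2|\Omega|-n^2\ge2\beta n^2$.
\end{itemize}
Indeed, there are $2^{n^2}$ sets $\Omega$. By Lemma~\ref{prob}, (i) fails with probability at most $(2C_0\delta^{1/6})^{n^2}$, and (ii) with probability at most $(2C_0\delta^\beta)^{n^2}=2^{-n^2}$. These bounds and the bound in \eqref{gauss} tend to $0$.

Put $Z_j=\Gamma_j/(3\sqrt n)$. Fix $S$ and $p$, and let $A_j=SZ_jS^{-1}$. We may assume $|A_j|_p\le\sqrt n$ for both $j$, since otherwise the required bound holds. Then all entries are at most $\sqrt n$ in modulus, and $\hs{A_j}\le n^{3/2}$.

We first show that many singular values of $S$ are close. Let $\Omega_0=\{(i,i'):\sigma_{i'}/\sigma_i<n^{-2}\}$. By \eqref{svd} and \eqref{half},
\[
\hs{\Pi_{\Omega_0}(W^T\Gamma_jW)}\le3\sqrt n\cdot n^{-2}\cdot n^{3/2}=3.
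\]
For large $n$ we have $18\le\delta^2n^2$, so (i) gives $|\Omega_0|<n^2/3$. The transposed set has the same size. Hence more than $n^2/3$ ordered pairs satisfy
\begin{equation}\label{close}
|\log\sigma_i-\log\sigma_{i'}|\le2\log n.
\end{equation}

Give the index $i$ the level $\lambda(i)=\lfloor(\log\sigma_i)/\omega\rfloor$, and let $n_\lambda$ be the number of indices of level $\lambda$. For pairs satisfying \eqref{close}, the difference $\lambda(i)-\lambda(i')$ takes at most $4(\log n)/\omega+3$ values. For large $n$, this is at most $5(\log n)/\omega$. By the Cauchy--Schwarz inequality, each value is taken by at most $\sum n_\lambda^2$ pairs. Therefore
\[
\sum_\lambda n_\lambda^2\ge\frac{\omega n^2}{15\log n}=2\beta n^2.
\]

Now let $\Omega=\{(i,i'):\lambda(i')\le\lambda(i)\}$. Then $2|\Omega|-n^2=\sum n_\lambda^2\ge2\beta n^2$, and $\sigma_{i'}/\sigma_i\le1/\delta$ on $\Omega$.

Suppose that at most $\ell$ entries of $A_1,A_2$ exceed $\delta^2/(5\sqrt n)$ in modulus. Write $A_j=Y_j+E_j$ as before, so that $\hs{E_j}\le\delta^2\sqrt n/5$. By \eqref{svd} and \eqref{half},
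\[
\hs{\Pi_\Omega\left(W^T\Gamma_jW-\Sigma^{-1}V^T(3\sqrt n\,Y_j)V\Sigma\right)}\le\tfrac35\,\delta n\qquad(j=1,2).
\]
This contradicts (ii). So one of the $A_j$ has more than $\beta n^2/2$ such entries, and \eqref{count} gives
\[
\max_j|A_j|_p\ge\frac{\beta\delta^2}{10}\,n^\theta\ge n^\theta e^{-C\sqrt{\log n}}.
\]
This proves Theorem~\ref{matrices}. \qed

\subsection{Proof of Theorem \ref{upper}}

Put $\norm v=|Sv|_p$, and let $Q$ be any bilinear map.

If $p\ge2$, then $\norm v\le|v|\le n^\theta\norm v$. Hence $\norm Q\le n^{2\theta}|Q|$, while the choice of $S$ gives $\norm d=n^{-\theta}|d|$.

If $p<2$, then $|v|\le\norm v\le n^\theta|v|$. Hence $\norm Q\le n^\theta|Q|$, while $\norm d=|d|$.

In both cases $\norm d\norm Q\le n^\theta|d|\,|Q|$, and $\norm{y-x}\le r\norm d$ implies $|y-x|\le r|d|$. The theorem now follows from \eqref{hdef}. \qed

\subsection{Proof of Theorem \ref{lower}}

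The matrices of Theorem~\ref{matrices} will act on a subspace of codimension one or two. The following lemma uses the standard fact that any two hyperplanes of a normed space are uniformly isomorphic.

\begin{lemma}\label{restrict}
Give $\R^n$ the norm $|S\cdot|_p$, and let $L$ be a subspace of codimension $i\in\{1,2\}$. If operators $Z_j$ on $L$ have norm at most $b$, then their matrices in any basis of $L$ satisfy $\Lambda_p(Z_1,\dots,Z_m)\le9^ib$.
\end{lemma}

\begin{proof}
Let $L_1\ne L_2$ be hyperplanes of a finite-dimensional normed space, and let $L_0=L_1\cap L_2$. Choose a functional $\varphi$ of norm $1$ on $L_1$ that vanishes on $L_0$, and a unit vector $e\in L_1$ with $\varphi(e)=1$. The map
\[
v\mapsto(v-\varphi(v)e,\ \varphi(v))
\]
sends $L_1$ onto $L_0\oplus\R$, taken with the sum norm. It has norm at most $3$, and its inverse has norm at most $1$. The same holds for $L_2$. So there is an isomorphism $J:L_1\to L_2$ with $\norm J\norm{J^{-1}}\le9$.

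A coordinate hyperplane of $\ell_p^n$ is isometric to $\ell_p^{n-1}$. Applying the above $i$ times gives an isomorphism $J:L\to\ell_p^{n-i}$ with $\norm J\norm{J^{-1}}\le9^i$. Conjugating the $Z_j$ by $J$ proves the lemma.
\end{proof}

Fix $\varepsilon=\min\{1/140,\,c_0/8\}$.

\medskip\noindent\emph{Part $1^\circ$.} Take $Z_1,Z_2,Z_3$ from Theorem~\ref{matrices}, $1^\circ$, in dimension $n-1$. For $(s,u)\in\R\times\R^{n-1}$, define
\begin{equation}\label{quartic}
P(s,u)=\bigl(f(s),\ u-\varepsilon\Psi(s)u\bigr),
\end{equation}
where
\[
f(s)=s-1-\frac{\varepsilon s^2}2,\qquad\Psi(s)=sZ_1+\frac{s^2}2Z_2+\frac{s^3}3Z_3 .
\]
At the origin, $P'(0)=I$ and $d=(1,0)$. The second derivative is
\[
P''(s,u)\bigl((\alpha,v),(\alpha',w)\bigr)
=-\varepsilon\bigl(\alpha\alpha',\ \Psi'(s)(\alpha w+\alpha'v)+\alpha\alpha'\Psi''(s)u\bigr).
\]
On the Euclidean ball of radius $3>r$ we have $|\Psi'(s)|\le13$ and $|\Psi''(s)u|\le21$. For unit arguments, $|\alpha w+\alpha'v|\le1$. Hence $h_E(0)\le35\varepsilon\le1/4$.

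For later use, we bound $H_p$ at every point $x=(s,0)$ with $0\le s<s^*$, where $s^*<2$ is the smaller root of $f$. On $[0,s^*]$ the function $f$ is increasing and strictly concave. Therefore
\[
d=(\tau,0),\qquad0<\tau=-f(s)/f'(s)<s^*-s<2 .
\]
The derivative $P'(x)$ is block diagonal, with blocks $f'(s)$ and $I-\varepsilon\Psi(s)$. Since $|\Psi(s)|\le7$, the matrix $M=(I-\varepsilon\Psi(s))^{-1}$ exists and satisfies $|M-I|\le8\varepsilon\le c_0$. By the last sentence of Theorem~\ref{matrices}, $1^\circ$,
\begin{equation}\label{robust}
\Lambda_p(MZ_1,MZ_2,MZ_3)\ge\frac{c_0}{12}(n-1)^\theta .
\end{equation}

Fix a norm $|S\cdot|_p$, and let $h=h(x,|S\cdot|_p)$. For $t\in\{s-\tau,\,s,\,s+\tau\}$, the point $y=(t,0)$ lies in the ball in \eqref{hdef}. So the linear operator $P'(x)^{-1}P''(y)(d,\cdot)$ has norm at most $h$. It preserves $L=\{0\}\times\R^{n-1}$ and acts there as
\[
-\varepsilon\tau\,(MZ_1+tMZ_2+t^2MZ_3).
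\]
The three nodes $t$ lie in $[-2,4]$ and have spacing $\tau$, so the coefficients of their Lagrange polynomials are at most $16/\tau^2$ in modulus. Each $MZ_j$ therefore has norm at most $48h/(\varepsilon\tau^3)$ on $L$. By Lemma~\ref{restrict}, after taking the infimum over $S$,
\begin{equation}\label{transfer}
\Lambda_p(MZ_1,MZ_2,MZ_3)\le\frac{432}{\varepsilon\tau^3}\,H_p(x).
\end{equation}
Together with \eqref{robust}, this gives
\begin{equation}\label{axis}
H_p(s,0)\ge c\,\tau^3n^\theta .
\end{equation}
At $s=0$ we have $\tau=1$, and part $1^\circ$ follows.

\medskip\noindent\emph{Part $2^\circ$.} Use \eqref{quartic} with $Z_3=0$ and with $Z_1,Z_2$ from Theorem~\ref{matrices}, $2^\circ$. The proofs of $h_E(0)\le1/4$ and of \eqref{transfer} are unchanged. At $x=0$ we have $M=I$ and $\tau=1$, so
\[
H_p(0)\ge\frac{\varepsilon}{432}\,\Lambda_p(Z_1,Z_2)\ge n^\theta e^{-C\sqrt{\log n}} .
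\]

\medskip\noindent\emph{Part $3^\circ$.} Take $Z_1,Z_2$ from Theorem~\ref{matrices}, $2^\circ$, in dimension $n-2$, and put
\[
P(s,t,u)=\Bigl(s-1,\ \ t-\frac{\varepsilon s^2}2,\ \ u-\varepsilon(sZ_1+tZ_2)u\Bigr).
\]
Then $P'(0)=I$, $d=e_1$, and $P''=-\varepsilon Q$ with $Q$ constant and $|Q|\le1+\sqrt2$. Hence $h_E(0)\le1/4$.

We have $Q(e_1,e_1)=e_2$. On the subspace $L=\{s=t=0\}$, the operators $Q(e_1,\cdot)$ and $Q(e_2,\cdot)$ act as $Z_1$ and $Z_2$. Fix a norm $\norm\cdot=|S\cdot|_p$ and put $\mu=\norm Q\norm{e_1}$, so that $h(0,\norm\cdot)=\varepsilon\mu$. On $L$,
\[
\norm{Z_1}\le\mu,\qquad\norm{Z_2}\le\norm Q\norm{e_2}\le\mu^2 .
\]
By Lemma~\ref{restrict}, $\max\{\mu,\mu^2\}\ge b$, where $b=\Lambda_p(Z_1,Z_2)/81$. Thus
\[
H_p(0)\ge\varepsilon\min\{b,\sqrt b\}\ge n^{\theta/2}e^{-C\sqrt{\log n}} .
\]
This proves Theorem~\ref{lower}. \qed

\subsection{Proof of Theorem \ref{delay}}

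\emph{Part $1^\circ$.} Replace $P$ by $U_0P$. This changes neither the points $x_k$ nor the quantities \eqref{hdef}. Let $\eta=|P(x_0)|$; the case $\eta=0$ is trivial. Theorem A applies in the Euclidean norm with $B=1$, $K=1/(4\eta)$ and $h=1/4$. Here $\kappa=40/57$ and $N_1h=57/128<1/2$, so
\[
|x_k-x^*|\le2.2\cdot2^{-2^k}\eta\qquad(k\ge1).
\]
Since $|x_1-x_0|=\eta$, it follows that $|x^*-x_0|\le1.55\,\eta$.

On $G$ we have $|I-P'|\le r/4<0.6$, and hence $|P'|\le1.6$ and $|(P')^{-1}|\le2.5$. For $k\ge3$, the point $x_k$ lies in $G$, and the vector $d_k=-P'(x_k)^{-1}P(x_k)$ satisfies
\[
|d_k|\le4|x_k-x^*|\le9\cdot2^{-2^k}\eta .
\]
The ball of radius $r|d_k|$ about $x_k$ lies within distance $1.7\eta$ of $x_0$, and so inside $G$. Therefore
\[
h_E(x_k)\le2.5\,K|d_k|\le6\cdot2^{-2^k}.
\]
If $2^k\ge\theta\log_2n+8$, then $k\ge3$, and Theorem~\ref{upper} gives $H_p(x_k)\le6/256<a$.

\medskip\noindent\emph{Part $2^\circ$.} For the system \eqref{quartic} and $x_0=0$, the iterates have the form $x_k=(s_k,0)$, and the matrices $U_k$ are block diagonal. Let $v_k$ be the first diagonal entry of $U_k$. Then $s_0=0$, $v_0=1$, and
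\[
s_{k+1}=s_k-v_kf(s_k),\qquad v_{k+1}=v_k\bigl(2-v_kf'(s_{k+1})\bigr).
\]

We claim that
\[
0\le s_k<s^*,\qquad1\le v_k\le1/f'(s_k).
\]
This holds for $k=0$. If it holds for $k$, then the step is positive and no longer than the Newton step, so $s_k<s_{k+1}<s^*$. Since $f'$ is positive and decreasing, $v_kf'(s_{k+1})\le1$, and hence $v_{k+1}\ge v_k$. Finally,
\[
1-v_{k+1}f'(s_{k+1})=\bigl(1-v_kf'(s_{k+1})\bigr)^2\ge0,
\]
which completes the induction.

Put $g_k=-f(s_k)>0$, so that $g_0=1$. Since $f$ is quadratic,
\[
g_{k+1}=\bigl(1-v_kf'(s_k)\bigr)g_k+\frac\varepsilon2v_k^2g_k^2\ge\frac\varepsilon2g_k^2 .
\]
Thus $g_k\ge(\varepsilon/2)^{2^k-1}$. At $x_k$ we have $\tau=g_k/f'(s_k)\ge g_k$, and \eqref{axis} gives
\[
H_p(x_k)\ge n^\theta e^{-C2^k}.
\]
The right side is at least $1$ when $C2^k\le\theta\log n$. \qed

\end{document}
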